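# A Short Proof of the Information Complexity Bound in Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question in representation learning is how the information that an encoder retains about its input affects generalization. For finite alphabets, Vera, Piantanida and Rey Vega bounded the generalization gap of the cross-entropy loss, uniformly over encoders and decoders, in terms of the empirical mutual information between inputs and representations. This paper gives a short proof of their theorem, with the same constants. By Bayes' rule, the loss of the empirical decoder is a function of the label plus the difference of two relative entropies, and each of these has sample mean at most the mutual information. The Cauchy–Schwarz inequality and one standard concentration bound finish the proof. The argument also shows that, for large samples, the factor $\log n$, the size of the representation alphabet and the remainder term can all be removed.

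## I. Introduction

Many classifiers consist of a randomized encoder, which maps an input $X$ to a representation $U$, and a decoder, which predicts a label $Y$ from $U$. The Information Bottleneck (IB) method [2] selects the encoder by penalizing the mutual information between $X$ and $U$. Vera, Piantanida and Rey Vega [1, Theorem 1] supported this penalty with a generalization bound whose leading term depends on the empirical value of that information. They call this value the *information complexity* (IC).

### A. Focus and Related Work

We ask the following question: *which property of the cross-entropy loss makes the IC appear in the generalization gap?*

The proof in [1] builds on the work of Shamir, Sabato and Tishby [3]. It passes to the decoder induced by the true distribution, and splits the gap of that decoder into three entropy differences and a relative entropy. Two of the differences are estimated one representation symbol at a time, through the modulus of continuity of $-t\log t$. Pinsker's inequality turns the resulting variances into mutual information, and the method of types controls the relative entropy. Three Taylor expansions then handle the label entropy and return to empirical quantities.

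Related bounds appear in [4], [5], and [6], [7] extend the approach to continuous inputs by quantization. We know of no earlier proof of the theorem that avoids these entropy estimates. Other information-theoretic guarantees involve different complexity measures: the bound of [8] for learned encoders includes the information between the sample and the encoder, and [9] uses description lengths.

Our starting point is the chain rule $I(U;Y)=I(U;X)-I(U;X|Y)$, read at a single pair $(x,y)$ before any averaging. The rule is classical. It underlies Fischer's conditional entropy bottleneck [10], whose "rate" and "residual information" correspond to the averages of the two relative entropies used below. From [1], [3] we keep the Euclidean concentration bound and the device of centering a function before applying Cauchy–Schwarz. What we add is the observation that the pointwise chain rule makes all the entropy estimates unnecessary.

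### B. Contributions

- We prove the bound of [1] (Theorem 1) through an explicit inequality that is sharper for large samples (Theorem 2). The only external result needed, beyond Cauchy–Schwarz and the non-negativity of relative entropy, is McDiarmid's inequality.
- The constant in the remainder is unspecified in [1]. As a supplement, Proposition 1 shows that it can be chosen uniformly over all admissible data distributions. The proof of Theorem 1 does not use this supplement.

Section II contains the definitions, Section III the statements, and Section IV the proofs of both theorems. Section V concludes. The appendices prove Proposition 1 and the standard concentration bounds.

### Notation and conventions

Logarithms are natural. We write $\mathcal D(\cdot\|\cdot)$ for relative entropy, $\mathcal H(\cdot|\cdot)$ for conditional entropy, and $\mathcal I(P_X;Q_{U|X})$ for the mutual information of the joint law $P_XQ_{U|X}$. The Euclidean norm of a function on a finite set is $\|\cdot\|_2$. Terms of weight zero are omitted from expectations.

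## II. Representations and Statistical Learning

### A. Basic Definitions

Let $\mathcal X,\mathcal Y,\mathcal U$ be finite alphabets, and let $\mathcal S_n$ consist of $n\ge2$ independent draws from $P_{XY}$. Its empirical distribution is $\hat P_{XY}$, and $\hat{\mathbb E}$ denotes expectation under $\hat P_{XY}$. The set of observed pairs is $\mathcal A:=\operatorname{supp}\hat P_{XY}$.

**Definition 1 (Loss and generalization gap).** A pair $Q=(Q_{U|X},Q_{\hat Y|U})$ of a randomized encoder and decoder has loss
$$
\ell(x,y):=-\sum_u Q_{U|X}(u|x)\log Q_{\hat Y|U}(y|u).
$$
Its risk is $\mathcal L(Q):=\mathbb E_{P_{XY}}[\ell]$, and its generalization gap is $\mathcal E_{\rm gap}(Q,\mathcal S_n):=|\mathcal L(Q)-\hat{\mathbb E}[\ell]|$.

**Definition 2 (Information complexity and decoder efficiency).** Let $\hat Q_U$, $\hat Q_{U|Y}$ and $\hat Q_{Y|U}$ be the marginal and conditional laws under $\hat P_{XY}Q_{U|X}$. Let $\hat\ell$ be the loss of the same encoder with the *empirical decoder* $\hat Q_{Y|U}$, and put $\Delta:=\ell-\hat\ell$. The IC and the decoder efficiency are
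$$
\hat I:=\mathcal I(\hat P_X;Q_{U|X}),\qquad
\Lambda:=\sqrt{\frac1{|\mathcal X||\mathcal Y|}\sum_{(x,y)}\sum_{(x',y')}\big[\Delta(x,y)-\Delta(x',y')\big]^2}.
$$

The loss $\hat\ell$ is finite on $\mathcal A$. If it is infinite or undefined at some other pair, we set $\Lambda=+\infty$. Nothing depends on this convention, because we work with the smaller quantity
$$
\Lambda_0:=\min_{c\in\mathbb R}\sqrt{\sum_{\mathcal A}(\Delta-c)^2}\ \le\ \frac{\Lambda}{\sqrt2}. \tag{1}
$$
The inequality holds since $\Lambda^2=2\sum_{\mathcal X\times\mathcal Y}(\Delta-\bar\Delta)^2$, where $\bar\Delta$ is the arithmetic mean of $\Delta$ over $\mathcal X\times\mathcal Y$.

### B. The Model Class

Let $\mathcal F$ be any class of encoder–decoder pairs. Write
$$
p_X:=\min_xP_X(x),\qquad p_Y:=\min_yP_Y(y),\qquad \pi:=\min\{P_{XY}(x,y):P_{XY}(x,y)>0\}.
$$
We adopt the standing hypotheses of [1].

**Assumptions 1.** For some $\eta>0$ we have $p_X,p_Y\ge\eta$, and every decoder in $\mathcal F$ satisfies $Q_{\hat Y|U}(y|u)\ge\eta$ for all $y,u$.

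The joint law may have zeros, and $0<\pi\le p_Y$ in all cases. The assumptions give $0\le\ell\le\log(1/\eta)$, so that
$$
\mathcal E_{\rm gap}(Q,\mathcal S_n)\le\log(1/\eta). \tag{2}
$$
If $|\mathcal Y|=1$, the loss vanishes and there is nothing to prove. We therefore take $|\mathcal Y|\ge2$, which gives $p_Y\le1/2$.

## III. Informational Bounds on the Generalization Gap

### A. The Main Bound

**Theorem 1 (Informational bound [1]).** *Let $\delta\in(0,1)$ and set*
$$
B_\delta:=1+\sqrt{\log\frac{|\mathcal Y|+4}{\delta}},\qquad
A_\delta:=\frac{\sqrt2B_\delta}{p_X}\Big(1+\frac1{\sqrt{|\mathcal X|}}\Big),\qquad
C_\delta:=\frac{2|\mathcal U|}{e}+B_\delta\sqrt{|\mathcal Y|}\log\frac{|\mathcal U|}{p_Y}.
$$
*With probability at least $1-\delta$, all $Q\in\mathcal F$ simultaneously satisfy*
$$
\mathcal E_{\rm gap}(Q,\mathcal S_n)\le A_\delta\sqrt{\hat I}\,\frac{\log n}{\sqrt n}+\frac{C_\delta}{\sqrt n}+\frac{B_\delta\Lambda}{\sqrt n}+\mathcal O\Big(\frac{\log n}{n}\Big). \tag{3}
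$$

The remainder refers to $n\to\infty$ with $P_{XY}$, $\eta$ and $\delta$ fixed, as in [1], where it includes Taylor remainders at $P_{XY}$. Our implied constant depends neither on the sample nor on $Q$. We obtain Theorem 1 from the following inequality.

**Theorem 2 (Explicit bound).** *Let $\delta\in(0,1)$ and $n\ge4B_\delta^2/\pi^2$. With probability at least $1-\delta$, all $Q\in\mathcal F$ simultaneously satisfy*
$$
\mathcal E_{\rm gap}(Q,\mathcal S_n)\le\frac{B_\delta}{\sqrt n}\left[\sqrt{\frac{4\hat I}{\pi}\log\frac2\pi}+\sqrt{|\mathcal Y|}\log\frac1{p_Y}+\Lambda_0\right]. \tag{4}
$$

Both theorems are proved in Section IV.

### B. A Note on the Remainder

The remainder constant obtained from Theorem 2 depends on $\pi$, and it is large when $\pi$ is small. The next result removes this dependence.

**Proposition 1 (Uniform remainder).** *Let $L:=\log\big(2|\mathcal X|(|\mathcal Y|+4)/\delta\big)$, $M:=|\mathcal X||\mathcal Y|L$ and $n\ge4B_\delta^2/\eta^2$. With probability at least $1-\delta$, all $Q\in\mathcal F$ simultaneously satisfy*
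$$
\mathcal E_{\rm gap}(Q,\mathcal S_n)\le\sqrt{\frac{8M\hat I\log n}{n}}+\frac{B_\delta}{\sqrt n}\Big[\sqrt{|\mathcal Y|}\log\frac1{p_Y}+\Lambda_0\Big]+\frac{M\log(n/\eta)}{n}. \tag{5}
$$
*Consequently, the implied constant in (3) can be chosen to depend only on $|\mathcal X|,|\mathcal Y|,\eta,\delta$. If $|\mathcal Y|\le|\mathcal X|$, then (3) holds with remainder $M\log(n/\eta)/n$ for every $n\ge4B_\delta^2/\eta^2$.*

The proof is in Appendix A.

## IV. Proof of Theorems 1 and 2

All the information theory in the proof is contained in one deterministic lemma.

**Lemma 1 (Loss of the empirical decoder).** *Fix any sample and any encoder. Let $m:=\min_{\mathcal A}\hat P_{XY}$, and define $f(x,y):=\hat\ell(x,y)+\log\hat P_Y(y)$ on $\mathcal A$. Then*
$$
|f|\le\log\frac1m,\qquad \hat{\mathbb E}|f|\le2\hat I,\qquad\text{and hence}\qquad\hat{\mathbb E}[f^2]\le2\hat I\log\frac1m .
$$

*Proof.* Write $Q_x:=Q_{U|X}(\cdot|x)$. For $(x,y)\in\mathcal A$ put
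$$
a(x):=\mathcal D\big(Q_x\,\|\,\hat Q_U\big),\qquad b(x,y):=\mathcal D\big(Q_x\,\|\,\hat Q_{U|Y}(\cdot|y)\big).
$$
The second arguments are mixtures containing $Q_x$, so $\hat Q_U\ge\hat P_X(x)Q_x$ and $\hat Q_{U|Y}(\cdot|y)\ge\hat P_{X|Y}(x|y)Q_x$. Therefore
$$
0\le a\le-\log\hat P_X(x),\qquad 0\le b\le-\log\hat P_{X|Y}(x|y), \tag{6}
$$
and both $a$ and $b$ lie in $[0,\log(1/m)]$. Bayes' rule, $\hat Q_{Y|U}(y|u)=\hat P_Y(y)\hat Q_{U|Y}(u|y)/\hat Q_U(u)$, gives
$$
f(x,y)=\sum_uQ_x(u)\log\frac{\hat Q_U(u)}{\hat Q_{U|Y}(u|y)}=b(x,y)-a(x). \tag{7}
$$
This proves the first bound.

By definition, $\hat{\mathbb E}[a]=\hat I$. Averaging the middle expression in (7) gives $\hat{\mathbb E}[f]=-\mathcal I(\hat P_Y;\hat Q_{U|Y})\le0$, so $\hat{\mathbb E}[b]\le\hat I$. Thus $\hat{\mathbb E}|f|\le\hat{\mathbb E}[a+b]\le2\hat I$. ∎

*Proof of Theorem 2.* Put $\nu:=P_{XY}-\hat P_{XY}$, $\nu_Y:=P_Y-\hat P_Y$ and $\varepsilon:=B_\delta/\sqrt n$. By McDiarmid's inequality (Lemma 2 in Appendix B), the two bounds
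$$
\|\nu\|_2\le\varepsilon,\qquad\|\nu_Y\|_2\le\varepsilon \tag{8}
$$
hold outside an event of probability at most $2\delta/(|\mathcal Y|+4)\le\delta$. This event does not involve $Q$. Fix a sample satisfying (8), and fix any $Q$.

Since $\varepsilon\le\pi/2\le p_Y/2$, we have
$$
\mathcal A=\operatorname{supp}P_{XY},\qquad m\ge\pi/2,\qquad \hat P_Y\ge p_Y/2\ge p_Y^2 .
$$
In particular, $\nu$ vanishes outside $\mathcal A$. On $\mathcal A$ we have $\ell=f-\log\hat P_Y+\Delta$. As $\nu$ sums to zero, constants may be added to each term. With $c$ the minimizer in (1), we get
$$
\mathcal L(Q)-\hat{\mathbb E}[\ell]=\sum_{\mathcal A}\nu f+\sum_{\mathcal Y}\nu_Y\log\frac{p_Y}{\hat P_Y}+\sum_{\mathcal A}\nu\,(\Delta-c). \tag{9}
$$
Lemma 1, the bounds $p_Y\le p_Y/\hat P_Y\le1/p_Y$, and (1) give, respectively,
$$
\sum_{\mathcal A}f^2\le\frac{\hat{\mathbb E}[f^2]}{m}\le\frac{4\hat I}{\pi}\log\frac2\pi,\qquad
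\sum_{\mathcal Y}\log^2\frac{p_Y}{\hat P_Y}\le|\mathcal Y|\log^2\frac1{p_Y},\qquad
\sum_{\mathcal A}(\Delta-c)^2=\Lambda_0^2 .
$$
Applying Cauchy–Schwarz and (8) to the three sums in (9) yields (4). ∎

*Proof of Theorem 1.* Let $n_0:=\max\{4B_\delta^2/\pi^2,\ \exp(p_X^2/\pi)\}$. For $n\ge n_0$ we have $\log n\ge2\log(2/\pi)$ and $\log n\ge p_X^2/\pi$. Multiplying these inequalities gives
$$
\frac4\pi\log\frac2\pi\le\frac{2\log^2n}{p_X^2}.
$$
Each of the three terms of (4) is therefore at most the corresponding term of (3), so (3) holds with remainder zero. For $n<n_0$, inequality (2) bounds the gap by $n_0\log(1/\eta)/n$. Hence (3) holds for every $n$ with remainder $n_0\log(1/\eta)/n$. ∎

**Remark 1 (The IB objective).** The proof of Theorem 2 requires only that $\ell$ be finite on $\mathcal A$. It therefore covers the empirical decoder, for which $\Lambda_0=0$. Lemma 1 also gives $(\sum_{\mathcal A}f^2)^{1/2}\le\sum_{\mathcal A}|f|\le4\hat I/\pi$. For the same $n$ and on the same event, every encoder thus satisfies
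$$
\mathcal L(Q_{U|X},\hat Q_{Y|U})\le\mathcal H(\hat Q_{Y|U}|\hat Q_U)+\frac{4B_\delta}{\pi\sqrt n}\,\hat I+B_\delta\sqrt{\frac{|\mathcal Y|}{n}}\log\frac1{p_Y}.
$$
The part of this bound that depends on the encoder is the empirical IB functional, with a penalty linear in $\hat I$.

**Remark 2 (Conditional distributions).** The proof in [1] uses the radius $B_\delta/\sqrt n$ also for $\hat P_{X|Y}(\cdot|y)$, although this estimate is formed from only about $nP_Y(y)$ observations. That step can fail. If $X$ is a fair bit independent of a uniform label, then $\sqrt n\,\|P_{X|Y}(\cdot|y)-\hat P_{X|Y}(\cdot|y)\|_2$ converges in law to $\sqrt{|\mathcal Y|/2}\,|N|$ with $N$ standard normal, whereas $B_\delta$ grows like $\sqrt{\log|\mathcal Y|}$. Our proof needs no concentration of conditional distributions, and it confirms the theorem with its stated constants.

## V. Summary and Further Observations

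The IC enters the generalization gap through identity (7). Once a function of the label is removed, the loss of the empirical decoder has mean absolute value at most $2\hat I$ on the sample. Since this fact already concerns the empirical decoder and the empirical information, their population versions never have to be introduced.

Bounds of this type remain numerically weak on large input alphabets, as discussed in [9]; indeed $A_\delta\ge\sqrt2B_\delta|\mathcal X|$. The explicit inequalities (4) and (5) hold from sample sizes polynomial in $1/\pi$ and $1/\eta$, respectively. Matching the particular constant $A_\delta$ costs nothing further when $\pi\ge p_X^2$ or $|\mathcal Y|\le|\mathcal X|$. Outside these cases, the constant we obtain in the remainder of (3) can be exponentially large, and we have not tried to optimize it.

## Appendix A. Proof of Proposition 1

We keep the notation of Section IV and put $w:=\sqrt{P_{XY}}-\sqrt{\hat P_{XY}}$. By Lemma 3 and a union bound, $w^2\le L/n$ at every pair, except with probability at most $2|\mathcal X||\mathcal Y|e^{-L}=|\mathcal Y|\delta/(|\mathcal Y|+4)$. So with probability at least $1-\delta$, both (8) and $\|w\|_2^2\le M/n$ hold. Fix such a sample. Since $\varepsilon\le\eta/2\le p_Y/2$, we again have $\hat P_Y\ge p_Y^2$. In particular every label is observed, so $\hat P_Y\ge1/n$.

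Extend $f$ to unobserved pairs by $f:=\ell-c+\log\hat P_Y$. Then (9) holds with its first sum taken over $\mathcal X\times\mathcal Y$, and the other two sums are bounded as before.

On $\mathcal A$, (6) and (7) give $0\le\hat\ell\le b-\log\hat P_Y\le-\log\hat P_{XY}\le\log n$. The number $c$ is the arithmetic mean of $\Delta$ over $\mathcal A$, so it lies in $[-\log n,\log(1/\eta)]$. Hence $|f|\le\log(n/\eta)$ outside $\mathcal A$. Lemma 1 with $m\ge1/n$ gives the same bound on $\mathcal A$, and also $\hat{\mathbb E}[f^2]\le2\hat I\log n$. Since $\nu=2w\sqrt{\hat P_{XY}}+w^2$, Cauchy–Schwarz yields
$$
\Big|\sum_{\mathcal X\times\mathcal Y}\nu f\Big|\le2\|w\|_2\sqrt{\hat{\mathbb E}[f^2]}+\|w\|_2^2\max|f|\le\sqrt{\frac{8M\hat I\log n}{n}}+\frac{M\log(n/\eta)}n .
$$
This proves (5).

Because $A_\delta\ge\sqrt2B_\delta|\mathcal X|$, the first term of (5) is at most the first term of (3) whenever
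$$
\log n\ge\frac{|\mathcal Y|}{|\mathcal X|}\cdot\frac{4L}{B_\delta^2}. \tag{10}
$$
Both conditions on $n$ involve only $|\mathcal X|,|\mathcal Y|,\eta,\delta$. Smaller $n$ are covered by (2), as in the proof of Theorem 1. This gives the uniform constant.

Finally, let $|\mathcal Y|\le|\mathcal X|$ and write $B=B_\delta\ge2$. We have $L=\log(2|\mathcal X|)+(B-1)^2$. Also $\log B\ge2(1-1/B)^2$, since the difference vanishes at $B=1$ and has derivative $(B-2)^2/B^3\ge0$. Using $\eta\le1/|\mathcal X|$, we obtain
$$
\frac{4L}{B^2}\le\log(2|\mathcal X|)+2\log B\le\log\frac{4B^2}{\eta^2}\le\log n,
$$
so (10) holds automatically. ∎

## Appendix B. Auxiliary Results

Both lemmas are standard. Lemma 3 is used only in Appendix A.

**Lemma 2 (Euclidean concentration).** *Let $\hat P$ be the empirical distribution of $n$ independent draws from a distribution $P$ on a finite set. For $t>0$,*
$$
\mathbb P\Big(\|P-\hat P\|_2>\frac{1+t}{\sqrt n}\Big)\le e^{-t^2}.
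$$

*Proof.* McDiarmid's inequality [11] states the following. If $Z$ is a function of $n$ independent variables that changes by at most $d$ when one variable is changed, then $\mathbb P(Z\ge\mathbb EZ+s)\le\exp(-2s^2/(nd^2))$ for $s>0$. For $Z=\|P-\hat P\|_2$ we may take $d=\sqrt2/n$, and
$$
(\mathbb EZ)^2\le\mathbb E[Z^2]=\frac1n\sum_zP(z)(1-P(z))\le\frac1n.
$$
Set $s=t/\sqrt n$. ∎

**Lemma 3 (Square root of a frequency; see Okamoto [12]).** *If $n\hat p$ is binomial with parameters $n$ and $p$, then $\mathbb P(|\sqrt{\hat p}-\sqrt p|\ge t)\le2e^{-nt^2}$ for $t>0$.*

*Proof.* We may assume $0<p<1$. Let $d(q\|p)$ be the binary relative entropy. The Chernoff bound [13, Theorem 1] states that $e^{-nd(q\|p)}$ bounds $\mathbb P(\hat p\ge q)$ for $p\le q\le1$, and bounds $\mathbb P(\hat p\le q)$ for $0\le q\le p$. With $\beta:=\sqrt{pq}+\sqrt{(1-p)(1-q)}$, Jensen's inequality gives
$$
d(q\|p)\ge-2\log\beta\ge2-2\beta\ge(\sqrt q-\sqrt p)^2 .
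$$
Take $\sqrt q=\sqrt p\pm t$. If this value is outside $[0,1]$, the corresponding tail event is empty. ∎
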